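# Comparing Maximum $k$-Biplexes with Maximum Bicliques Through Local Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-biplex is a bipartite subgraph in which each vertex misses at most $k$ vertices of the other side. A biclique is the case $k=0$. Much effort has gone into finding a $k$-biplex with the most edges for larger values of $k$. We ask how many more edges a larger $k$ can yield.

Let $\rho(k,j)$ be the worst-case ratio between the optimum for $k$ and the optimum for $j\le k$, where $k$, $j$ and the size threshold are fixed and the optimum tends to infinity. We prove that $\rho(k,j)=(1+o(1))\min\{ek,(k/j)^2\}$ as $k\to\infty$, uniformly in $j$. Our main result gives the order of the next term: for all large $k$ and all $j\le0.6\sqrt k$,
$$ek-3.26\sqrt{k\ln k}\ \le\ \rho(k,j)\ \le\ ek-3.01\sqrt{k\ln k}.$$
The upper bound comes from a local deletion algorithm that improves on independent sampling without any assumption on girth or randomness. The lower bound comes from random regular graphs. The exact second-order constant remains open.

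## 1 Introduction

Dense subgraphs of bipartite graphs model groups of customers and products, authors and papers, or genes and conditions. The strictest model is the biclique, and its size is usually measured by its number of edges [15]. Since data are often incomplete, the $k$-biplex model lets every vertex miss up to $k$ vertices of the other side [17]. The maximum $k$-biplex problem asks for a $k$-biplex with the most edges, subject to a lower bound $\theta$ on both sides [18].

The search becomes much more expensive as $k$ grows. Cui, Li, Dai and Wang [8] recently solved large instances for $k$ up to $6$ by treating the problem as bounded-degree deletion in the complement graph. Their results show that the reward for a larger $k$ varies. On *Citeu* with $\theta=20$, the optimum has 2,600 edges for $k=4,5,6$. On *IMDB* with $\theta=19$, it rises from 648 to 719 between $k=5$ and $k=6$.

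This raises a question that, to our knowledge, has not been studied: *by what factor can the optimum grow when the tolerance is raised from $j$ to $k$?* In terms of deletion, we have a complement graph of maximum degree $k$ and must lower its degree to $j$, while keeping as many edges of the original graph as possible.

**Contributions.** We denote the worst-case factor by $\rho(k,j)$. It is defined for fixed $k$, $j$ and $\theta$, over graphs whose optimum tends to infinity. All estimates below are for $k\to\infty$ and hold for every $\theta$.

<u>*The growth law.*</u> Uniformly for $0\le j\le k$, we prove that
$$\rho(k,j)=(1+o(1))\min\{ek,\ (k/j)^2\}$$
(Theorem 2). Thus, in the worst case, any tolerance up to $\sqrt{k/e}$ is asymptotically no better than tolerance zero. At the other end, $\rho(k,k-1)=1+(2+o(1))\ln k/k$ (Theorem 4).

<u>*A quantile-based deletion algorithm.*</u> Independent sampling extracts a biclique from a $k$-biplex at a loss of slightly more than $ek$. We give a local algorithm that loses only $ek-(c_1-o(1))\sqrt{k\ln k}$ on every sufficiently large $k$-biplex, where $c_1=3.011\ldots$. The algorithm is monotone in its random labels. This lets us show that the dependencies caused by short cycles can only help.

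<u>*A nearly matching lower bound.*</u> We show that $c_1$ cannot be replaced by anything larger than $c_2=3.258\ldots$. Both bounds hold for all $j\le\alpha\sqrt k$, for any fixed $\alpha<e^{-1/2}$ (Theorem 3).

## 2 Preliminaries

Let $G=(U,V,E)$ be a bipartite graph, and let $\overline G=(U,V,(U\times V)\setminus E)$ be its complement.

**Definition 1 ($k$-biplex).** For $X\subseteq U$ and $Y\subseteq V$, the subgraph $G[X\cup Y]$ is a *$k$-biplex* if $\overline G[X\cup Y]$ has maximum degree at most $k$.

Fix an integer $\theta\ge1$. It may depend on $k$, as in the usual requirement $\theta\ge2k+1$, but not on $G$. Let $\beta_j(G)$ be the largest number of edges in a $j$-biplex of $G$ with at least $\theta$ vertices on each side, or $0$ if there is none.

**Problem statement (relaxation gain).** For $0\le j\le k$, determine
$$\rho(k,j)=\lim_{m\to\infty}\ \sup\left\{\frac{\beta_k(G)}{\beta_j(G)}:\ \beta_k(G)\ge m\right\}.$$

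A positive number divided by zero is read as $\infty$. The limit exists because the supremum is non-increasing in $m$. Clearly $\rho(k,j)\le\rho(k,0)$.

Throughout, $k\ge2$. The symbol $o(1)$ refers to $k\to\infty$ and is uniform in $j$ and in the graph. We write $z_+=\max\{z,0\}$ and
$$\delta=\sqrt{\frac{2\ln k}{k}},\qquad J=\int_0^1\sqrt{e^t-1}\,dt=2\left(\sqrt{e-1}-\arctan\sqrt{e-1}\right)=0.7834\ldots$$
The two constants in the introduction are $c_1=e\sqrt2\,J$ and $c_2=e\sqrt{2(e-2)}$.

Besides the Chebyshev and Chernoff bounds, we use two classical inequalities.

**Harris's inequality** [13]. If $f$ and $g$ are bounded non-decreasing functions of finitely many independent real random variables, then $\mathbb E[fg]\ge\mathbb Ef\cdot\mathbb Eg$.

**Kolmogorov's converse inequality** [14, Lemma 8.1]. For every $\gamma>0$ there are $\lambda_0,\kappa>0$ with the following property. Let $S$ be a finite sum of independent mean-zero variables of absolute value at most $1$, and let $\sigma^2=\operatorname{Var}S$. If $\lambda_0\le\lambda\le\kappa\sigma$, then
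$$\Pr(S\ge\lambda\sigma)\ge\exp\left(-(1+\gamma)\lambda^2/2\right).$$

### 2.1 Existing Solutions

Two known methods extract a biclique from a $k$-biplex.

The first is independent sampling, as in Alon's covering argument [2]. Keep each vertex of one side with probability $1/(k+1)$, and delete all non-neighbors of the kept vertices. Every edge survives with probability at least $k^k/(k+1)^{k+1}$. For $\theta=1$ this bounds the ratio by $k(1+1/k)^{k+1}$, which is slightly more than $ek$.

The second uses *bi-holes*, which are pairs of sets on opposite sides with no edges between them. A large $n\times n$ graph of maximum degree $k$ has a bi-hole with both sides of size $\Omega(n\ln k/k)$, and this order is best possible [6, 7, 10]. Such a balanced bi-hole keeps only a fraction of order $\ln^2k/k^2$ of the edges. The edge objective therefore favors very unbalanced bi-holes.

## 3 A Quantile-based Deletion Algorithm

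We first reduce the problem to local deletion in regular graphs. We then present the algorithm and analyze it.

### 3.1 Local Deletion Framework

**Definition 2 (local scheme).** Let $0<x,y\le1$. A *$(k,j,x,y)$-scheme* assigns random sets $X\subseteq A$ and $Y\subseteq B$ to every $k$-regular bipartite graph $H$ with sides $A,B$, subject to three conditions.

1. The graph $H[X\cup Y]$ always has maximum degree at most $j$.
2. We have $\Pr(u\in X)\ge x$ for every $u\in A$, and $\mathbb E|Y|\ge y|B|$.
3. The vertices carry independent random labels. Whether a vertex is kept is determined by the labels within distance $R$ of it, where $R$ depends only on $k$.

**Lemma 1.** *If a $(k,j,x,y)$-scheme exists, then $\rho(k,j)\le1/(xy)$.*

*Proof.* Take a sequence of graphs with $\beta_k\to\infty$ and $\beta_k/\beta_j\to\rho(k,j)$. In each graph, choose a maximum $k$-biplex, with sides $A_0,B_0$ of sizes $a\le b$. Then $\beta_k\le ab$ and $b\to\infty$. After passing to a subsequence, either $a$ is constant or $a\to\infty$.

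If $a$ is constant, delete the at most $ka$ vertices of $B_0$ that have a non-neighbor in $A_0$. For large $b$, this leaves a biclique that meets the threshold and has at least $a(b-ka)$ edges. The limiting ratio is then at most $1$.

Suppose that $a\to\infty$. We embed $\overline G[A_0\cup B_0]$ in a $k$-regular graph $H$. First add $b-a$ vertices to the smaller side. Then add edges between nonadjacent vertices of degree below $k$ on opposite sides for as long as possible.

The two sides now have the same total degree deficiency, and their deficient vertices are completely joined. Each side therefore has fewer than $k$ deficient vertices, and deficiency at most $k^2$. While there are deficient vertices $u,v$ on opposite sides, add a new copy of $K_{k,k}$ minus an edge $u'v'$, together with the edges $uv'$ and $u'v$. The resulting graph $H$ is $k$-regular, and its side $B\supseteq B_0$ has at most $b+k^3$ vertices.

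Apply the scheme to $H$. We have
$$\mathbb E|X\cap A_0|\ge xa,\qquad \mathbb E|Y\cap B_0|\ge yb-k^3.$$
Vertices at distance more than $2R$ are kept independently, so the two variances are $O_k(a)$ and $O_k(b)$. By Chebyshev's inequality, for large $a$ some outcome satisfies both $|X\cap A_0|\ge xa-a^{2/3}$ and $|Y\cap B_0|\ge yb-b^{2/3}$.

These two sets meet the threshold and induce a $j$-biplex of $G$ with at least $(xa-a^{2/3})(yb-b^{2/3}-j)$ edges. Dividing by $ab$ proves the lemma. ∎

When $j$ is large, sampling followed by alteration is enough.

**Lemma 2.** *For $2\le j\le k$,*
$$\rho(k,j)\le(k/j)^2(1-j^{-1/3})^{-4}.$$
*Moreover, $\rho(k,k-1)\le\left(1-(1+\ln k)/k\right)^{-2}$.*

*Proof.* Mark each vertex of $H$ independently with probability $(1-j^{-1/3})j/k$. Keep the marked vertices that have at most $j$ marked neighbors. The number of marked neighbors has mean $j-j^{2/3}$ and variance at most $j$, so it exceeds $j$ with probability at most $j^{-1/3}$. This is a scheme with $x=y=(j/k)(1-j^{-1/3})^2$.

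For the second bound we use the standard dominating-set argument [4]. Delete each vertex independently with probability $\ln k/k$. Then delete every vertex that lost no neighbor in this first phase. A vertex is deleted with probability at most $(1+\ln k)/k$, and all remaining degrees are at most $k-1$.

Both bounds now follow from Lemma 1. ∎

### 3.2 The Quantile Rule

We now consider $j=0$. Let $H$ be $k$-regular with sides $A,B$ of size $n$, and let $N(u)$ denote neighborhoods in $H$. Put $p=1/k$ and $q=1-p$.

Keeping a vertex $u\in A$ forces us to delete $N(u)$. Our rule keeps $u$ with probability exactly $p$, but does so on the outcomes where this deletion is cheapest.

Greedily color $A$ with at most $k^2$ colors so that vertices with a common neighbor get different colors. List $A$ as $u_1,\dots,u_n$, one color class after another. For $v\in B$, let $r_i(v)$ be the number of neighbors of $v$ among $u_{i+1},\dots,u_n$. The weight $q^{r_i(v)}$ used below is the probability that $v$ would survive the later steps under independent sampling.

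> **Algorithm 1: QuantileDelete$(H)$**
>
> 1. Draw independent uniform labels $\xi_1,\dots,\xi_n\in[0,1]$. Set $X\leftarrow\emptyset$ and $Y\leftarrow B$.
> 2. For $i=1,\dots,n$, do the following.
>    - Compute the cost $W_i=\sum_{v\in N(u_i)\cap Y}q^{r_i(v)}$.
>    - Take constants $T_i\in\mathbb R$ and $\tau_i\in[0,1]$ with $\Pr(W_i<T_i)+\tau_i\Pr(W_i=T_i)=p$.
>    - If $W_i<T_i$, or if $W_i=T_i$ and $\xi_i\le\tau_i$, add $u_i$ to $X$ and remove $N(u_i)$ from $Y$.
> 3. Return $(X,Y)$.

The probabilities that define $T_i$ and $\tau_i$ are unconditional, so these constants do not depend on the labels. They exist because $W_i$ takes finitely many values.

Let $s_i$ indicate that $u_i$ is kept. Let $I_i(v)$ indicate that $v\in Y$ after step $i$, with $I_0(v)=1$.

**Lemma 3.** *Algorithm 1 satisfies conditions 1 and 3 of Definition 2 with $j=0$ and $R=2k^2$, and $\mathbb Es_i=p$ for every $i$. As functions of the labels, all $I_i(v)$ are non-decreasing and all $s_i$ are non-increasing.*

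*Proof.* No edge joins $X$ to $Y$. Since $\xi_i$ is independent of $W_i$, we have $\mathbb Es_i=p$.

The decision for $u_i$ depends only on $\xi_i$ and on decisions at distance two in earlier color classes. Induction over the classes gives locality.

For monotonicity, suppose that all $I_{i-1}(v)$ are non-decreasing. Then so is $W_i$. As $s_i$ is non-increasing in $(W_i,\xi_i)$, it is non-increasing in the labels. Finally, $I_i(v)$ equals $I_{i-1}(v)(1-s_i)$ for $v\in N(u_i)$, and equals $I_{i-1}(v)$ otherwise. ∎

**Implementation details.** The law of $W_i$ can be computed by enumerating the outcomes of the earlier tie-breaking tests within distance $2k^2$ of $u_i$. For fixed $k$, the algorithm therefore takes time linear in $n$. The dependence on $k$ is far too large for practical use, and we use the algorithm only to prove the bound.

### 3.3 Analysis

The terms of $W_i$ may be strongly dependent. The next lemma compares them with independent terms. It is a special case of a known comparison for associated variables [9], and we include the short proof.

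**Lemma 4.** *Let $W=\sum_v w_vI_v$, where $w_v\ge0$ and the $I_v$ are non-decreasing $0/1$ functions of independent labels. Let $W^*=\sum_v w_vI_v^*$, where the $I_v^*$ are independent and $I_v^*$ has the law of $I_v$. Then $\mathbb Ef(W)\ge\mathbb Ef(W^*)$ for every convex function $f$.*

*Proof.* Realize each $I_v^*$ as a non-decreasing function of its own fresh label, and replace the terms one at a time. When $I_v$ is replaced, let $S$ be the sum of the other current terms. Then
$$\mathbb Ef(S+w_vI_v)-\mathbb Ef(S+w_vI_v^*)=\operatorname{Cov}\bigl(I_v,\ f(S+w_v)-f(S)\bigr).$$
By convexity, $f(S+w_v)-f(S)$ is non-decreasing in $S$, and hence in the labels. The covariance is nonnegative by Harris's inequality. ∎

Define the potential of $v\in B$ by
$$\phi_i(v)=q^{r_i(v)}\,\mathbb EI_i(v).$$
Thus $\phi_0(v)=q^k$, and $\phi_n(v)$ is the probability that $v$ is in the final set $Y$. Step $i$ changes the potential only for $v\in N(u_i)$, and in that case
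$$\phi_i(v)-\phi_{i-1}(v)=q^{r_i(v)}\,\mathbb E\bigl[I_{i-1}(v)(p-s_i)\bigr]\ \ge\ 0.\tag{1}$$
The inequality follows from Lemma 3 and Harris's inequality. Summing (1) gives
$$\mathbb E|Y|=nq^k+\sum_{i=1}^n g_i,\qquad\text{where } g_i=\mathbb E[W_i(p-s_i)]\ge0.\tag{2}$$

Let $W_i^*$ be the independent version of $W_i$ from Lemma 4, and let $\sigma_i^2=\operatorname{Var}W_i^*$.

**Lemma 5 (gain of one step).** *Fix $\gamma>0$ and put $\lambda=\sqrt{2\ln k/(1+\gamma)}$. If $k$ is large enough in terms of $\gamma$, then for every $i$,*
$$g_i\ge p\lambda(\sigma_i-k^{1/4}).$$

*Proof.* Since $g_i\ge0$, we may assume that $\sigma_i\ge k^{1/4}$. Let $\mu=\mathbb EW_i=\mathbb EW_i^*$. For large $k$, Kolmogorov's inequality applies to $\mu-W_i^*$. It shows that the event $F=\{W_i^*\le\mu-\lambda\sigma_i\}$ has probability at least $1/k=p$.

The function $z\mapsto(T_i-z)_+$ is convex. Lemma 4 and the bound $p/\Pr(F)\le1$ give
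$$\mathbb E(T_i-W_i)_+\ \ge\ \mathbb E(T_i-W_i^*)_+\ \ge\ \frac{p}{\Pr(F)}\,\mathbb E\bigl[(T_i-W_i^*)\mathbf 1_F\bigr]\ \ge\ p(T_i-\mu+\lambda\sigma_i).$$
By the quantile rule, $(T_i-W_i)s_i=(T_i-W_i)_+$. Hence
$$\mathbb E[W_is_i]=pT_i-\mathbb E(T_i-W_i)_+\le p(\mu-\lambda\sigma_i).$$
It follows that $g_i=p\mu-\mathbb E[W_is_i]\ge p\lambda\sigma_i$. ∎

**Theorem 1.** *Algorithm 1 is a $(k,0,1/k,y)$-scheme with*
$$y=e^{-1}\bigl(1+(J-o(1))\delta\bigr).$$
*Consequently, $\rho(k,j)\le ek-(c_1-o(1))\sqrt{k\ln k}$ for all $0\le j\le k$.*

*Proof.* By Lemma 3, it remains to bound $\mathbb E|Y|$. Note that $q^k=e^{-1}(1-O(1/k))$.

Put $\eta=k^{-1/5}$, and call $v\in B$ *typical* if $\phi_n(v)\le(1+\eta)q^k$. By (1), every vertex satisfies $\phi_n(v)\ge q^k$. If more than $\eta n$ vertices are not typical, then $\mathbb E|Y|\ge nq^k(1+\eta^2)$. This suffices because $\eta^2/\delta\to\infty$. We may therefore assume that at least $(1-\eta)n$ vertices are typical.

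Let $v$ be typical, and let $u_i$ be its $(\ell+1)$-st neighbor in the ordering, where $0\le\ell<k$. Then $r_{i-1}(v)=k-\ell$. By (1), the value $\phi_{i-1}(v)$ lies between $q^k$ and $(1+\eta)q^k$, so
$$q^\ell\le\mathbb EI_{i-1}(v)\le(1+\eta)q^\ell.$$
Put $t=\ell/k$. The term of $v$ in $W_i^*$ has weight $q^{k-\ell-1}=e^{t-1}+o(1)$ and is present with probability $e^{-t}+o(1)$. Its standard deviation is therefore, uniformly in $\ell$,
$$\sigma_{i,v}=e^{t-1}\sqrt{e^{-t}(1-e^{-t})}+o(1)=e^{-1}\sqrt{e^t-1}+o(1).$$

By the Cauchy–Schwarz inequality, $\sigma_i\ge k^{-1/2}\sum_{v\in N(u_i)}\sigma_{i,v}$. Sum this over $i$ and group the terms by $v$. For each $v$, the index $\ell$ takes each of the values $0,\dots,k-1$ exactly once. Keeping only the typical vertices, we obtain
$$\sum_{i=1}^n\sigma_i\ \ge\ \frac{(1-\eta)n}{\sqrt k}\sum_{\ell=0}^{k-1}\left(e^{-1}\sqrt{e^{\ell/k}-1}-o(1)\right)=\left(\frac Je-o(1)\right)n\sqrt k.$$
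Lemma 5 now gives
$$\sum_{i=1}^n g_i\ \ge\ \frac{\lambda}{k}\left(\sum_{i=1}^n\sigma_i-nk^{1/4}\right)\ \ge\ \frac ne\cdot\frac{J-o(1)}{\sqrt{1+\gamma}}\,\delta.$$
Since $\gamma>0$ is arbitrary, (2) yields the stated value of $y$. Finally, Lemma 1 gives
$$\rho(k,j)\le\rho(k,0)\le k/y=ek-(c_1-o(1))\sqrt{k\ln k}.\qquad∎$$

## 4 Lower-Bounding Techniques

In this section we construct $k$-biplexes that contain only small $j$-biplexes.

Let $H$ be the multigraph formed by $k$ independent uniform perfect matchings between two sets of size $n$. Let $G_n$ be the complement of its underlying simple graph. Then $G_n$ is itself a $k$-biplex, so $\beta_k(G_n)\ge n^2-kn$ for $n\ge\theta$.

We write *w.h.p.* for "with probability tending to $1$ as $n\to\infty$, with $k$ fixed". The expected number of pairs of parallel edges is $\binom k2$. Hence, w.h.p., merging parallel edges removes at most $\sqrt n$ edges.

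Fix a set $X$ of size $xn$ on one side. For $v$ on the other side, let $K_v$ count the matchings that match $v$ into $X$. Let $Z(X)$ be the number of such $v$ with $K_v=0$. Note that $\sum_vK_v=k|X|$.

The images of $X$ under the matchings are independent uniform sets of size $xn$. They have the law of $k$ independent binomial random sets of density $x$, conditioned on all having size $xn$. Since $xn$ is a mode of $\mathrm{Bin}(n,x)$, the conditioning event has probability at least $(n+1)^{-k}$. Thus every event $\mathcal E$ determined by the $K_v$ satisfies
$$\Pr(\mathcal E)\le(n+1)^k\,{\Pr}^*(\mathcal E),\tag{3}$$
where under ${\Pr}^*$ the $K_v$ are independent $\mathrm{Bin}(k,x)$ variables.

We first treat sets whose density is well above $1/k$.

**Lemma 6 (large sets).** *For every $0<\varepsilon<1/4$ there is $C>1$ such that, for every $k$, the following holds w.h.p. Any two sets on opposite sides, of sizes $xn\le yn$ with $kxy\ge1/3$ and $kx\ge C$, span at least $(1-2\varepsilon)kxyn$ edges of $\overline{G_n}$.*

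*Proof.* Choose $C>1$ such that $2\ln(3ec)\le\varepsilon^2c/4$ for all $c\ge C$. By (3) and the Chernoff bound, a fixed pair spans fewer than $(1-\varepsilon)kxyn$ edges of $H$ with probability at most $(n+1)^k\exp(-\varepsilon^2kxyn/2)$.

The function $t\ln(e/t)$ is increasing on $(0,1]$, and $1/y\le3kx$. The number of pairs with the given sizes is therefore at most
$$2\exp\bigl(2yn\ln(e/y)\bigr)\le2\exp(\varepsilon^2kxyn/4).$$
Summing over all sizes, the failure probability is at most $2n^2(n+1)^k\exp(-\varepsilon^2n/12)$, which tends to $0$. Merging parallel edges loses at most $\sqrt n\le\varepsilon kxyn$ further edges w.h.p. ∎

For sets of density about $1/k$, we need the exact variance. Put
$$h(c)=e^{-c}\sqrt{e^c-1-c}.$$

**Lemma 7 (small sets).** *Fix $\varepsilon>0$ and $C>1$. For all large $k$, w.h.p. every set $X$ on one side with $|X|=cn/k$ and $1/3\le c\le C$ satisfies*
$$Z(X)\le n\left(e^{-c}+(1+\varepsilon)h(c)\sqrt c\,\delta\right).$$

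*Proof.* Put $t=(1+\varepsilon)h(c)\sqrt c\,\delta$ and $F_v=\mathbf 1[K_v=0]+e^{-c}K_v$. In $H$ we have
$$\sum_vF_v=Z(X)+ce^{-c}n.$$
Let $z=(1-c/k)^k\le e^{-c}$. Under ${\Pr}^*$, the variable $F_v$ has mean $\mu=z+ce^{-c}$ and variance
$$z(1-z)-2ce^{-c}z+ce^{-2c}(1-c/k)=h(c)^2+o(1).$$
If $X$ violates the lemma, then $\sum_v(F_v-\mu)\ge tn$.

We have $0\le F_v\le1+K_v$ and $\mathbb E^*e^{K_v}\le e^{(e-1)C}$. Taylor expansion therefore gives, for $0\le s\le1/2$,
$$\ln\mathbb E^*e^{s(F_v-\mu)}\le\bigl(h(c)^2+o(1)\bigr)s^2/2+O_C(s^3).$$
Take $s=t/h(c)^2$. This tends to $0$ uniformly in $c$, since $h$ is bounded away from $0$ on $[1/3,C]$. The exponential Markov inequality yields
$${\Pr}^*\Bigl(\sum_v(F_v-\mu)\ge tn\Bigr)\le\exp\left(-\bigl((1+\varepsilon)^2-o(1)\bigr)\frac{cn\ln k}{k}\right).$$

Each side has at most $(ek/c)^{cn/k}=\exp((1+o(1))cn\ln k/k)$ sets of this size. For large fixed $k$, the product of these two bounds is exponentially small in $n$. This absorbs both the factor in (3) and the sum over sizes. ∎

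**Lemma 8.** *Fix $0<\varepsilon<1/4$, and let $C$ be as in Lemma 6. For all large $k$, w.h.p. the following holds for every $0\le j\le k$. Each $j$-biplex of $G_n$ with side sizes $xn\le yn$ satisfies at least one of these bounds:*

- *(a) $xy<1/(3k)$;*
- *(b) $xy\le(1-2\varepsilon)^{-2}(j/k)^2$;*
- *(c) $xy\le\min\left\{\dfrac Ck,\ \dfrac{1+(1+2\varepsilon)\sqrt{e-2}\,\delta}{ek}+\dfrac{C^2j}{k^2}\right\}$.*

*Proof.* Let $X$ and $Y$ be the two sides, and put $c=kx$. At most $jxn$ edges of $\overline{G_n}$ join $X$ to $Y$. Suppose that (a) fails, so that $c\ge kxy\ge1/3$.

If $c\ge C$, Lemma 6 gives $(1-2\varepsilon)ky\le j$. Since $xy\le y^2$, bound (b) holds.

If $c<C$, then $xy\le x\le C/k$. Moreover, at most $j|X|$ vertices of $Y$ have an $H$-neighbor in $X$, so $|Y|\le Z(X)+j|X|$. By Lemma 7,
$$kxy\le ce^{-c}+(1+\varepsilon)c^{3/2}h(c)\delta+C^2j/k.$$
In a fixed neighborhood of $c=1$, we have $ce^{-c}\le1/e$ and
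$$(1+\varepsilon)c^{3/2}h(c)\le(1+2\varepsilon)h(1)=(1+2\varepsilon)\sqrt{e-2}/e.$$
Outside that neighborhood, $ce^{-c}$ is below $1/e$ by a fixed amount, while $\delta\to0$. In both cases (c) holds for large $k$. ∎

## 5 The Relaxation Gain

We now combine the upper and lower bounds. Suppose that, w.h.p., every $j$-biplex of $G_n$ has $xy\le M$, where $M$ does not depend on $n$. Then $\beta_j(G_n)\le Mn^2$, and hence $\rho(k,j)\ge1/M$.

**Theorem 2 (growth law).** *As $k\to\infty$, uniformly for $0\le j\le k$,*
$$\rho(k,j)=(1+o(1))\min\{ek,\ (k/j)^2\}.$$

*Proof.* The upper bound follows from Theorem 1 when $j\le\sqrt{k/e}$, and from Lemma 2 otherwise.

For the lower bound, apply Lemma 8. If $j\le k^{2/3}$, case (c) gives $xy\le(1+o(1))/(ek)$. If $j>k^{2/3}$, it gives $xy\le C/k\le(j/k)^2$ for large $k$. In all three cases, therefore,
$$xy\le\bigl((1-2\varepsilon)^{-2}+o(1)\bigr)\max\{1/(ek),\ (j/k)^2\}.$$
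Since $\varepsilon$ can be arbitrarily small, the theorem follows. ∎

The two terms come from two different shapes. Below $j=\sqrt{k/e}$, we keep about a $1/k$ fraction of one side and a $1/e$ fraction of the other. Above it, we keep about a $j/k$ fraction of each side.

**Theorem 3 (second-order term).** *Fix $0\le\alpha<e^{-1/2}$. As $k\to\infty$, uniformly for $0\le j\le\alpha\sqrt k$,*
$$ek-(c_2+o(1))\sqrt{k\ln k}\ \le\ \rho(k,j)\ \le\ ek-(c_1-o(1))\sqrt{k\ln k},$$
*where $c_1=e\sqrt2\,J=3.011\ldots$ and $c_2=e\sqrt{2(e-2)}=3.258\ldots$.*

*Proof.* The upper bound is Theorem 1.

For the lower bound, take any $0<\varepsilon<1/4$ small enough that $\alpha^2(1-2\varepsilon)^{-2}<1/e$. Cases (a) and (b) of Lemma 8 then give $xy<1/(ek)$. In case (c), we have $C^2j/k=O(k^{-1/2})=o(\delta)$. Hence
$$\rho(k,j)\ge\frac{ek}{1+\bigl((1+2\varepsilon)\sqrt{e-2}+o(1)\bigr)\delta}\ge ek-\bigl((1+2\varepsilon)c_2+o(1)\bigr)\sqrt{k\ln k}.$$
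Letting $\varepsilon\to0$ completes the proof. ∎

Since $0.6<e^{-1/2}$, this gives the inequality in the abstract.

Our last result concerns complements whose maximum degree exceeds the tolerance by one. This is the case for which [8] develops a separate branching rule. The proof adapts the known estimate for dominating sets in random regular graphs [5].

**Theorem 4 (one step).** *As $k\to\infty$, $\rho(k,k-1)=1+(2+o(1))\ln k/k$.*

*Proof.* The upper bound is in Lemma 2.

For the lower bound, fix $0<\varepsilon<1$, let $k$ be large, and put $d=\lfloor(1-\varepsilon)n\ln k/k\rfloor$. Let $D$ be a set of size $d$ on one side. Under ${\Pr}^*$, the variable $Z(D)$ is binomial with mean $n(1-d/n)^k\ge k^{\varepsilon-1}n/2$. By (3) and the Chernoff bound,
$$\Pr\bigl(Z(D)<k^{\varepsilon-1}n/4\bigr)\le(n+1)^k\exp(-k^{\varepsilon-1}n/16).$$
There are only $\exp(O(n\ln^2k/k))$ such sets. As $Z$ is non-increasing under inclusion, w.h.p. $Z(D)\ge k^{\varepsilon-1}n/4$ for every set $D$ on one side with $|D|\le d$.

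Consider a $(k-1)$-biplex of $G_n$, and let $D_1,D_2$ be the sets deleted from the two sides. Every kept vertex with $k$ distinct neighbors in $H$ has a deleted neighbor. Thus $Z(D_1)\le|D_2|+\sqrt n$, and likewise with the sides exchanged.

It follows that either both deleted sets have more than $d$ vertices, or one of them has at least $k^{\varepsilon-1}n/5\ge2n\ln k/k$ vertices. In both cases,
$$xy\le\bigl(1-(1-\varepsilon)\ln k/k\bigr)^2.$$
Hence $\rho(k,k-1)\ge1+2(1-\varepsilon)\ln k/k$ for all large $k$. ∎

## 6 Related Works

**Maximum biplex search.** Work on biplexes has concentrated on enumeration and exact search [8, 17, 18]. The passage to bounded-degree deletion in the complement, which we use throughout, is the viewpoint of [8]. These papers compute the optimum for a given $k$, whereas we compare the optima for different values of $k$.

**Bi-holes and expansion.** Feige and Kogan [10], Axenovich, Sereni, Snyder and Weber [6], and Chakraborti [7] study balanced bi-holes. Perkins and Wang [16] study local and low-degree algorithms for finding bi-holes with a fixed ratio of sides in random graphs. In our setting the ratio of the sides grows with $k$. Independent sampling is then optimal to first order, and the difficulty lies in the next term. Theorem 1 is similar in spirit to Alon's result [3] that every large $d$-regular graph has a cut improving on a random bisection by a relative amount of order $d^{-1/2}$.

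**Greedy algorithms for random objectives.** Accumulating extreme deviations one choice at a time is the idea behind the incremental greedy procedure of Gamarnik and Li [11] for Gaussian matrices. It also appears in the work of Addario-Berry and Maillard [1] on the continuous random energy model. Those analyses rely on the randomness of the input. Our input is arbitrary, and monotonicity together with Lemma 4 takes the place of independence. Our potential is the usual one from the method of conditional expectations [4].

## 7 Conclusion

We have determined, asymptotically in $k$, how much larger a large maximum $k$-biplex can be than a maximum $j$-biplex. For $j\le\alpha\sqrt k$ with $\alpha<e^{-1/2}$ fixed, the answer is $ek-\Theta(\sqrt{k\ln k})$.

We have not determined the constant in the second term. After division by $e\sqrt2$, our two constants are
$$\int_0^1\sqrt{e^t-1}\,dt\qquad\text{and}\qquad\left(\int_0^1(e^t-1)\,dt\right)^{1/2}.$$
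They differ by about eight percent. This resembles the gaps between greedy and optimal values in other random optimization problems [1, 11, 12], and closing it remains open.
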